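# Expressive Latent Energy-Based Models Have No Stable Equilibrium under Short-Run Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent energy-based models are usually trained by sampling the prior with a short Langevin chain restarted from Gaussian noise. Under strong convexity, the resulting error only displaces the limit of training. We prove that for expressive networks it rules out a stable limit altogether, for every finite chain length. Every equilibrium of the mean-field training dynamics with bounded, sufficiently expressive networks has two properties. Its prior is close to the Gaussian noise, whatever the data, and it is linearly unstable. The cause is the reparametrisation symmetry of the latent space, which leaves nothing to oppose the sampler's error. We also prove global escape results, including exponential divergence for a location-family prior with an arbitrary smooth decoder.

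## 1 INTRODUCTION

A latent energy-based model (LEBM) combines an energy-based prior with a neural decoder (Pang et al., 2020). Its likelihood gradient contains two intractable expectations, one under the posterior and one under the prior. The algorithm EBIPLA of Marks et al. (2025) estimates the first with persistent Langevin particles. It estimates the second with $J$ Langevin steps started from fresh noise.

Two arguments support this use of short chains. Marks et al. (2025) show under joint strong convexity that the parameters approach the maximiser up to a term proportional to the sampler's bias. Nijkamp et al. (2019) and Agoritsas et al. (2023) show, for fully observed models, that at a fixed point of training the short chain reproduces the statistics of the data even if it has not mixed. Neither argument says whether training can settle when the energy and the decoder are both neural networks.

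We show that it cannot, once the networks are expressive enough. A warp of the latent space can be applied to the prior and undone in the decoder without changing the likelihood. Along these directions only the sampler's error acts. The short chain lags behind the prior, towards its starting law. Training raises the energy where the chain ends, so the prior moves further away and the lag grows.

**Contributions.**

- In Section 4.2, we prove that training can slow down only where the prior is close to the chain's initial Gaussian (Theorem 1).
- In Section 4.3, we prove that every equilibrium is linearly unstable, with persistent particles or with exact posteriors (Theorem 2). This is our main result. It assumes neither convexity nor a well-specified model.
- In Section 4.4, we follow trajectories globally in two settings (Theorems 3 and 4). Both show training moving away from global maximisers of the likelihood.
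- In Section 6, we verify the assumptions for wide networks, show that the stochastic finite-particle algorithm diverges on a convex model, and compute the exact chain length needed for a frozen linear decoder.

**Notation.** The latent space is $\mathbb R^d$ and $p_0=\mathcal N(0,I_d)$. We write $\nu(f)=\int f\,d\nu$ and $\|f\|_\nu^2=\nu(|f|^2)$, and set $\|f\|_{H^1}^2=p_0(|f|^2+|\nabla f|^2)$. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices and tensors. Finally, $\chi^2(\nu\|\pi)=\|\nu/\pi-1\|_\pi^2$.

## 2 BACKGROUND

Following Pang et al. (2020), we write the prior as a tilted Gaussian. With $\theta=(\alpha,\beta)$, the model is

$$
p_\alpha\propto e^{-U_\alpha},\qquad U_\alpha(x)=\tfrac12|x|^2+u_\alpha(x),\qquad p_\beta(y|x)=\mathcal N(y;g_\beta(x),\sigma^2I).
$$

Put $V_\beta(x,y)=|y-g_\beta(x)|^2/(2\sigma^2)$ and $\varphi=\nabla_\alpha u_\alpha$. Unless stated otherwise, $u$ and $g$ are smooth in $(x,\theta)$, and they and their derivatives are bounded in $x$, locally uniformly in $\theta$.

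### 2.1 Maximum marginal likelihood estimation

Let $Y\sim p_{\rm data}$, which may be a population law or an empirical measure. The objective is $\ell(\theta)=\mathbb E\log p_\theta(Y)$, whose supremum we call $\ell_\star$. Let $\bar p_\theta(x)=\mathbb E\,p_\theta(x|Y)$ be the *aggregate posterior*. Fisher's identity gives

$$
\nabla_\alpha\ell=(p_\alpha-\bar p_\theta)(\varphi),\qquad
\nabla_\beta\ell=-\mathbb E\int\nabla_\beta V_\beta(x,Y)\,p_\theta(dx|Y).
$$

### 2.2 Short-run sampling of the prior

Let $\hat\rho_\alpha$ be the law of $\hat X_J$, where

$$
\hat X_0\sim p_0,\qquad \hat X_{j+1}=\hat X_j-\gamma\nabla U_\alpha(\hat X_j)+\sqrt{2\gamma}\,W_j,
$$

the $W_j$ are independent standard Gaussians, and $\gamma\le1$. The chain has duration $\tau=J\gamma$. We write $P_s$ for the Langevin semigroup of $U_\alpha$, which is self-adjoint on $L^2(p_\alpha)$, and $\rho_\alpha=p_0P_\tau$ for the law without discretisation error.

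## 3 THE ALGORITHM

EBIPLA keeps $N$ particles for each of $M$ data points. An iteration moves every particle by one posterior Langevin step of size $h$. It also takes a gradient step in $\theta$, with the particles in place of the posterior, $M$ draws from $\hat\rho_\alpha$ in place of the prior, and added Gaussian noise of variance $2h/(MN)$.

### 3.1 Mean-field dynamics

We study the system that corresponds to $h\to0$ and $N\to\infty$:

$$
\begin{aligned}
\dot\alpha_t&=\hat\rho_{\alpha_t}(\varphi)-\mathbb E\,\varphi(X_t),\qquad
\dot\beta_t=-\mathbb E\,\nabla_\beta V_{\beta_t}(X_t,Y),\\
dX_t&=-\nabla_x\big[U_{\alpha_t}(X_t)+V_{\beta_t}(X_t,Y)\big]dt+\sqrt2\,dB_t.
\end{aligned}\tag{1}
$$

With exact posteriors in place of the particles, it becomes

$$
\dot\theta_t=F(\theta_t),\qquad F(\theta)=\nabla\ell(\theta)+(b(\alpha),0),\qquad b(\alpha)=(\hat\rho_\alpha-p_\alpha)(\varphi).\tag{2}
$$

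Here $b$ is the bias of the prior sampler. The equilibria of (1) are the zeros of $F$, with $X|Y\sim p_\theta(\cdot|Y)$.

### 3.2 Linearisation

Fix an equilibrium. Let $\mathcal H$ be the space of square-integrable functions $s(X,Y)$ with $\mathbb E[s|Y]=0$. Let $A\ge0$ be the self-adjoint operator on $\mathcal H$ with quadratic form $\mathbb E|\nabla_xs|^2$, and put $S\xi=\xi\cdot\nabla_\theta\log p_\theta(X|Y)$.

Perturb the parameter by $\xi$ and the conditional density of the particles by the factor $1+s$. To first order, (1) reads

$$
\dot\xi=DF(\theta)\,\xi+S^*(s-S\xi),\qquad \dot s=-A(s-S\xi).\tag{3}
$$

## 4 STABILITY ANALYSIS

### 4.1 Assumptions

Fix $R\ge1$, $T<\infty$ and a function $K:(0,1]\to(0,\infty)$. We consider any chain with $\tau\le T$. The assumptions concern a single parameter value $\theta$.

**A1** (Regularity). We have $\sigma\ge1/R$ and $\mathbb E e^{|Y|^2/R}\le R$. The following are bounded by $R$ on $\mathbb R^d$:

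- $u_\alpha$ and its first three $x$-derivatives;
- $\varphi$, $g_\beta$ and their first two $x$-derivatives;
- $\nabla_\alpha^2u_\alpha$, its first $x$-derivatives, and $\nabla_\beta g_\beta$, in operator norm.

**A2** (Input bias). There is $\zeta$ with $|\zeta|\le R$ such that $g_{\beta+s\zeta}(x)=g_\beta(x+se_1)$ for all $s$ and $x$.

**A3** (Expressiveness at resolution $\varepsilon$). For every $\delta\in[\varepsilon,1]$:

(a) if $\|f\|_{H^1}\le1$, there is $\xi$ with $|\xi|\le K(\delta)$ and $\|\xi\cdot\varphi-f\|_{p_0}\le\delta$;

(b) if $v$ is a vector field with $\|v\|_{H^1}\le1$, there is $\xi$ with $|\xi|\le K(\delta)$ and $\|\nabla_\beta g_\beta\,\xi-\nabla_xg_\beta\,v\|_{p_0}\le\delta$.

Below, $C$ denotes a constant that depends only on $(R,T,d)$ and may change from line to line. It does not depend on the number of parameters.

**Remark 1** (Meaning of A3). Part (b) asks that the decoder can imitate a small warp $x\mapsto x+sv(x)$ of its input. It does not ask that the decoder fit the data. Section 6.1 verifies A1–A3 on whole parameter balls, with $K$ fixed and $\varepsilon\to0$ as the width grows. ◇

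### 4.2 Collapse of the prior

**Theorem 1.** *Suppose A1 and A3 hold at $\theta$. Then, for every $\delta\in[\varepsilon,1]$,*

$$
\exp\left(-\frac{C}{\chi^2(p_0\|p_\alpha)}\right)\le C\Big(\delta+K(\delta)\big(|F(\theta)|+\sqrt\gamma\big)\Big).
$$

*In particular, $\chi^2(p_0\|p_\alpha)\to0$ as $\varepsilon,\gamma\to0$, uniformly over all equilibria and data distributions that satisfy the assumptions.*

*Proof.* See Appendix B.1. ∎

The argument has three steps. Stationarity of the decoder under warps forces $\bar p_\theta\approx p_\alpha$. Stationarity of the energy forces $\rho_\alpha\approx\bar p_\theta$. The chain has therefore reached its invariant law in finite time, and a reversible diffusion can do so only by starting there.

### 4.3 Instability of every equilibrium

**Theorem 2.** *There are $\lambda>0$ and $\varepsilon_0>0$, depending only on $(R,T,d,K)$, with the following property. Suppose A1–A3 hold at $\theta$ and $\max\{\varepsilon,\gamma,|F(\theta)|\}\le\varepsilon_0$. Then:*

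*(i) $DF(\theta)$ has an eigenvalue with real part at least $\lambda$;*

*(ii) if $F(\theta)=0$, the linearised particle system (3) has a solution $e^{zt}(\xi,s)$ with $\xi\ne0$ and $\operatorname{Re}z\ge\lambda$.*

**Corollary 1.** *Let $\varepsilon,\gamma\le\varepsilon_0$. The initial values from which (2) converges to a point satisfying A1–A3 form a Lebesgue null set.*

*Proof.* See Appendix B.2. ∎

To see why, translate the prior and the decoder together. By Theorem 1 the prior is nearly $p_0$, and the Jacobian of the bias is then close to

$$
\Gamma=\operatorname{Cov}_{p_\alpha}(P_\tau\varphi,\varphi)\succeq0.
$$

The Hessian of $\ell$ nearly vanishes along the translation. The form $\Gamma$ is strictly positive along it, because the chain has not forgotten its starting point. This gives an unstable eigenvalue, since $DF$ is nearly symmetric.

**Remark 2** (Exact prior gradients). If $b=0$, then $DF=\nabla^2\ell\preceq0$ at every maximiser. When the data come from the model, the true parameter is such an equilibrium, whatever its prior. Both collapse and instability are therefore caused by the finite chain. ◇

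**Remark 3** (Weight decay). With weight decay $\mu$, an equilibrium of the exact-posterior flow has $|F|=\mu|\theta|$ and Jacobian $DF-\mu I$. It remains unstable if $\mu|\theta|\le\varepsilon_0$ and $\mu<\lambda$. ◇

### 4.4 Global behaviour

We first drop A1 and A3, and keep only the translation symmetry. Let the dataset be finite and take

$$
U_a(x)=\sum_{i=1}^dU_0(x_i-a_i),\qquad g_{c,\beta}(x)=G_\beta(x-c).\tag{4}
$$

Here $U_0$ is smooth and even with $0<\mu\le U_0''\le L$, and $G$ is any decoder as in Section 2. All of $(a,c,\beta)$ are trained by (1), with $\varphi=\nabla_aU_a$. If $q_t(\cdot|y)$ is the law of the particles, the optimality gap is

$$
\mathcal G_t=\ell_\star-\ell(\theta_t)+\mathbb E\,\mathrm{KL}\big(q_t(\cdot|Y)\,\|\,p_{\theta_t}(\cdot|Y)\big)\ge0.
$$

**Theorem 3.** *Let $\gamma L<1$ and $\mathcal G_0<\infty$, and put $\lambda_J=\mu(1-\gamma L)^J$. Then either*

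$$
\int_0^\infty|a_t|^2dt\le\frac{3\mathcal G_0}{\lambda_J^2}
\qquad\text{or}\qquad
\liminf_{t\to\infty}e^{-\lambda_Jt/3}|a_t|>0.
$$

*Moreover, $L|a_t|^2\ge(\lambda_J|a_0|^2-2\mathcal G_0)\,e^{2\lambda_Jt/3}$ for all $t$. In particular, training diverges exponentially from every global maximiser with $a_0\neq0$, even if the particles start at the exact posterior.*

*Proof.* See Appendix B.3. ∎

For a Gaussian prior with unit variance, $\dot a_t=\mathbb EX_t-\mathbb E\hat X_J$. Divergence then separates the latents used for generation from those on which the decoder is trained, so it is visible outside parameter space.

For an unrestricted energy $u$, we obtain a global statement in the natural-gradient geometry. Consider

$$
\partial_tu_t=(\rho_t-\bar p_t)/p_t,\qquad \dot\beta_t=\kappa\nabla_\beta\ell,\tag{5}
$$

where $p_t\propto p_0e^{-u_t}$, and $\rho_t$ and $\bar p_t$ are the corresponding short-run law and aggregate posterior. Solutions are taken to be $C^1$ in $t$ for the supremum norm, and $\ell_\star$ is now the supremum over all $u$ and $\beta$.

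**Theorem 4.** *For every $\Delta>0$ there are $\varepsilon_1>0$ and $\kappa_1<\infty$, depending only on $(\Delta,R,T,d,K)$, with the following property. Let $\varepsilon\le\varepsilon_1$ and $\kappa\ge\kappa_1$, and consider a solution of (5) for which*

$$
H_t=\ell(u_t,\beta_t)-\ell_\star+\mathrm{KL}(p_0\|p_t)
$$

*is initially at least $\Delta$. Then $H_t$ increases as long as A1, without its conditions on $\alpha$-derivatives, and A3(b) hold. One of these assumptions fails by time $4Re^{C/\Delta}$.*

*Proof.* See Appendix B.4. ∎

Thus a maximiser with a non-Gaussian prior is driven out of the regular region. The short chain acts as a reward for moving the prior away from its own initialisation.

## 5 RELATED WORKS

**Interacting particle algorithms.** Particle methods for the marginal likelihood were developed by Kuntz et al. (2023) and Akyildiz et al. (2023). Caprio et al. (2024) analyse them through functional inequalities, and Zhang and Akyildiz (2026) give a general theory under joint strong monotonicity. The closest result to ours is Theorem 2 of Marks et al. (2025). There is no conflict with it. Its convexity assumption is imposed for every $y$, so the term $y\cdot\nabla^2g$ in the Hessian must vanish and $g$ must be affine in $(x,\beta)$. It also excludes flat directions of $\ell$.

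**Training with non-convergent chains.** Nijkamp et al. (2019) and Agoritsas et al. (2023) interpret fixed points of short-run training as moment matching, and the latter solve the Gaussian case. Sutskever and Tieleman (2010) show that contrastive divergence is not a gradient method. Tulinski et al. (2026) study out-of-equilibrium learning in a solvable Boltzmann machine. We know of no earlier result showing that a trainable decoder destabilises all equilibria.

**Symmetry.** The non-identifiability of nonlinear latent models is classical (Hyvärinen and Pajunen, 1999). That a decoder can do the work of a prior is familiar from Rose (1994) and Dai and Wipf (2019). With exact inference, redundant parameters can even accelerate training (Liu et al., 1998). Identity (10) below is a broken conservation law of the kind studied by Kunin et al. (2021).

**Tools.** Lemma 1 is the logarithmic-convexity estimate behind backward uniqueness (Agmon and Nirenberg, 1967). Lemma 2 builds on the argument of Kahan (1975) for nearly Hermitian matrices. Theorems 3 and 4 use instability functions in the sense of Chetaev (1961).

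## 6 EXAMPLES

### 6.1 Wide networks

Draw $\omega_1,\omega_2,\dots$ independently from $p_0$. Following Rahimi and Recht (2007), set

$$
\varphi(x)=n^{-1/2}(\cos\omega_j\cdot x,\ \sin\omega_j\cdot x)_{j\le n},\qquad u_\alpha=\alpha\cdot\varphi,\qquad g(x)=\mathsf B\varphi(x+c).
$$

For sub-Gaussian data, A1 and A2 hold on any ball $|\alpha|,|\mathsf B|\le R'$, almost surely with $R$ independent of $n$.

To check A3, let $k_n$ be the integral operator on $L^2(p_0)$ with kernel $\varphi(x)\cdot\varphi(x')$. By the law of large numbers it converges almost surely, in Hilbert–Schmidt norm, to the Gaussian kernel operator $k$, which is injective. For $t\ge2\|k_n-k\|_{\rm op}$,

$$
\min_\xi\big\{\|\xi\cdot\varphi-f\|_{p_0}^2+t|\xi|^2\big\}
=t\langle f,(k_n+t)^{-1}f\rangle\le t\langle f,(k+t/2)^{-1}f\rangle.
$$

As $t\to0$, the right side tends to zero uniformly on the unit ball of $H^1$, which is compact in $L^2(p_0)$. This proves A3(a) with $K$ independent of $n$ and $\varepsilon\to0$. The shift $c$ leaves the kernel unchanged, so the same bound applied to each coordinate of $\nabla_xg\,v$ proves A3(b).

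Hence, for any ball and any $T$, a sufficiently wide model with sufficiently small $\gamma$ has no stable equilibrium in that ball.

### 6.2 The finite-particle algorithm

Take $U_a(x)=|x-a|^2/2$ and $g_c(x)=x-c$. The negative joint log-likelihood is smooth and convex. Let $m_k$ be the mean of the particles in Algorithm 1 of Marks et al. (2025).

**Proposition 1.** *For all $M,N,J$, all $h>0$ and $\gamma\in(0,1)$, and every initial state, almost surely*

$$
\liminf_{k\to\infty}k^{-1}\log|(a_k,c_k,m_k)|\ge\log\big(1+h(1-\gamma)^J/3\big).
$$

*Proof.* Put $\lambda_J=(1-\gamma)^J$. A prior sample equals $(1-\lambda_J)a_k$ plus independent centred Gaussian noise. With $\bar y$ the data mean, $(a_k,c_k,m_k)$ therefore performs gradient ascent on

$$
\tfrac12\lambda_J|a|^2-\tfrac12|m-a|^2-|\bar y-m+c|^2/(2\sigma^2),
$$

with i.i.d. non-degenerate Gaussian noise. Testing the Hessian on $(e_1,e_1,e_1)$ shows that it has an eigenvalue $\nu\ge\lambda_J/3$. The corresponding coordinate, divided by $(1+h\nu)^k$, converges almost surely to a non-degenerate Gaussian variable. ∎

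### 6.3 A frozen decoder

Freeze $g(x)=Wx$, let $s_1^2\le\dots\le s_d^2$ be the eigenvalues of $W^\top W$, and use $\rho_\alpha$ in place of $\hat\rho_\alpha$. Suppose the data come from the model with $u_\alpha=0$, which is then an equilibrium.

**Proposition 2.** *The Jacobian at this equilibrium is negative semidefinite for every energy network if and only if $\tau\ge\log(1+\sigma^2/s_1^2)$.*

*Proof.* Here $p_0=p_\alpha=\bar p_\theta$. With $f=\xi\cdot\varphi$, the computations (7) and (9) below, with the decoder fixed, show that $DF$ is symmetric and

$$
\xi^\top DF\,\xi=\operatorname{Cov}(P_\tau f,f)-\operatorname{Var}\big(\mathbb E[f(X)|Y]\big).
$$

In an eigenbasis of $W^\top W$, both forms are diagonal on Hermite polynomials. At a multi-index $n\ne0$ their eigenvalues are $\prod_ie^{-\tau n_i}$ and $\prod_i(s_i^2/(s_i^2+\sigma^2))^{n_i}$. Compare them, and use the density of smooth compactly supported functions in $L^2(p_0)$. ∎

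So a finite chain suffices here if $W$ is injective and frozen, and the threshold vanishes in the fully observed limit $\sigma\to0$.

## 7 CONCLUSION

For expressive LEBMs, the error of a restarted prior chain decides where training can stop and whether it stays there. It can stop only near the Gaussian prior, and it is unstable there. Successful short-run training must therefore rely on something outside our setting, such as early stopping, substantial regularisation or limited networks.

The results have limits. The rate $\lambda$ decays with $T$, and the resolution $\varepsilon_0$ in our proof is very small. We do not claim that samples are poor after a finite training time. Theorem 2 concerns the mean-field dynamics and does not exclude bounded oscillations. It does not cover Adam, or short-run chains for the posterior. Whether linear decoders with neural energies admit stable equilibria remains open.

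## References

Agmon, S. and Nirenberg, L. (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20.

Agoritsas, E., Catania, G., Decelle, A., and Seoane, B. (2023). Explaining the effects of non-convergent MCMC in the training of energy-based models. *ICML*.

Akyildiz, O. D., Crucinio, F. R., Girolami, M., Johnston, T., and Sabanis, S. (2023). Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429.

Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2024). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. arXiv:2403.02004.

Chetaev, N. G. (1961). *The Stability of Motion*. Pergamon.

Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. *ICLR*.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46.

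Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12.

Kahan, W. (1975). Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.*, 48.

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., and Tanaka, H. (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*.

Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*, 176.

Liu, C., Rubin, D. B., and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika*, 85.

Marks, J., Wang, T. Y. J., and Akyildiz, O. D. (2025). Learning latent energy-based models via interacting particle Langevin dynamics. arXiv:2510.12311.

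Nijkamp, E., Hill, M., Zhu, S.-C., and Wu, Y. N. (2019). Learning non-convergent non-persistent short-run MCMC toward energy-based model. *NeurIPS*.

Pang, B., Han, T., Nijkamp, E., Zhu, S.-C., and Wu, Y. N. (2020). Learning latent space energy-based prior model. *NeurIPS*.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory*, 40.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Sutskever, I. and Tieleman, T. (2010). On the convergence properties of contrastive divergence. *AISTATS*.

Tulinski, T., Cocco, S., Monasson, R., and Fernandez-de-Cossio-Diaz, J. (2026). Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.

Zhang, J. J. and Akyildiz, O. D. (2026). Particle-based generalised stochastic optimisation. arXiv:2608.02844.

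## Appendix A Preliminary results

We omit parameter subscripts where possible. Unlabelled norms and inner products of functions of $x$ refer to $L^2(p_\alpha)$.

We use the perturbation principle of Holley and Stroock (1987): a density proportional to $p_0e^{-f}$ has Poincaré constant at most $e^{\sup f-\inf f}$. Under A1, the ratio $p_\alpha/p_0$ lies in $[1/C,C]$ and $p_\alpha$ has Poincaré constant at most $C$. The oscillation of $V(\cdot,y)$ and its first two $x$-derivatives are at most $C(1+|y|)$. Hence $p_\theta(\cdot|y)$ has Poincaré constant at most $e^{C(1+|y|)}$.

### A.1 A finite chain remembers its start

**Lemma 1.** *If $w\in H^1$ is non-zero and $p_\alpha(w)=0$, then*

$$
\langle w,P_sw\rangle\ge\exp\left(-\frac{1+s\|\nabla w\|^2}{\|w\|^2}\right).
$$

*Proof.* The spectral measure of $w/\|w\|$ for minus the generator has mean $\|\nabla w\|^2/\|w\|^2$. Jensen's inequality gives $\langle w,P_sw\rangle\ge\|w\|^2\exp(-s\|\nabla w\|^2/\|w\|^2)$. Now use $t\ge e^{-1/t}$ with $t=\|w\|^2$. ∎

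### A.2 A criterion for instability

**Lemma 2.** *Let $\mathsf M$ be a real $n\times n$ matrix, $A\ge0$ an injective self-adjoint operator on a complex Hilbert space $\mathcal H$, and $S:\mathbb C^n\to\mathcal H$ linear. Suppose that, for some real $\xi_0\ne0$,*

$$
\lambda:=\frac{\xi_0^\top\mathsf M\xi_0}{|\xi_0|^2+\|A^{-1/2}S\xi_0\|_{\mathcal H}^2}-\tfrac12|\mathsf M-\mathsf M^\top|>0.
$$

*Then there are $\xi\ne0$ and $z$ with $\operatorname{Re}z\ge\lambda$ such that*

$$
\mathsf M\xi=z\xi+zS^*(z+A)^{-1}S\xi.\tag{6}
$$

*Proof.* Put any square matrix $\mathsf L$ in Schur form $\mathsf D+\mathsf N$, with $\mathsf D$ diagonal and $\mathsf N$ strictly upper triangular. Then $|\mathsf N+\mathsf N^*|=|\mathsf N-\mathsf N^*|\le|\mathsf L-\mathsf L^*|$. Consequently

$$
\max\operatorname{Re}\operatorname{spec}\mathsf L\ge\lambda_{\max}\big(\tfrac12(\mathsf L+\mathsf L^*)\big)-\tfrac12|\mathsf L-\mathsf L^*|.
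$$

Suppose first that $A$ has finite spectrum. Restrict it to the finite-dimensional invariant subspace generated by the range of $S$, and take

$$
\mathsf L=\begin{pmatrix}\mathsf M-S^*S&S^*A^{1/2}\\A^{1/2}S&-A\end{pmatrix}.
$$

Its skew part is that of $\mathsf M$. Its quadratic form at $(\xi_0,A^{-1/2}S\xi_0)$ equals $\xi_0^\top\mathsf M\xi_0$. So $\mathsf L$ has an eigenvalue $z$ with $\operatorname{Re}z\ge\lambda$. The second block row shows that the eigenvector is $(\xi,(z+A)^{-1}A^{1/2}S\xi)$ with $\xi\neq0$. The first block row is then (6).

In general, apply this to $A_k=a_k(A)$, where $a_k(t)=\min\{\lceil kt\rceil/k,\,k\}$ for $t>0$. We have $a_k(t)\to t$ and $a_k(t)\ge\min\{t,1\}$, so $\|A_k^{-1/2}S\xi_0\|_{\mathcal H}\to\|A^{-1/2}S\xi_0\|_{\mathcal H}$ by dominated convergence. For large $k$ we obtain solutions $(z_k,\xi_k)$ with $|\xi_k|=1$ and $\liminf\operatorname{Re}z_k\ge\lambda$.

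Since $|z/(z+t)|\le1$ when $\operatorname{Re}z>0$ and $t\ge0$, equation (6) gives $|z_k|\le\|\mathsf M\|_{\rm op}+\|S\|_{\rm op}^2$. Along a subsequence $(z_k,\xi_k)$ converges. Dominated convergence in the spectral integral gives (6) in the limit. ∎

### A.3 Stationarity of the decoder

**Lemma 3.** *Let $\bar\Lambda=\bar p_\theta/p_\alpha$. Under A1, $\bar\Lambda$ and its first two derivatives are bounded by $C$. If A3(b) also holds, then for $\delta\in[\varepsilon,1]$,*

$$
\|\bar\Lambda-1\|^2\le C\big(\delta+K(\delta)|\nabla_\beta\ell|\big).
$$

*Proof.* Put $\Lambda(x,y)=p_\beta(y|x)/p_\theta(y)$, so that $\Lambda\le e^{C(1+|y|)}$ and $\bar\Lambda(x)=\mathbb E\Lambda(x,Y)$. The derivative bounds follow from $\nabla_x\Lambda=-\Lambda\nabla_xV$ and the tail condition on $Y$.

The residual $r(x)=\sigma^{-2}\mathbb E[\Lambda(x,Y)(Y-g(x))]$ is also bounded by $C$, and

$$
\nabla\bar\Lambda=(\nabla_xg)^\top r,\qquad \nabla_\beta\ell=p_\alpha\big((\nabla_\beta g)^\top r\big).
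$$

Apply A3(b) to a multiple of $v=\nabla\bar\Lambda$. This gives $\xi$ with $|\xi|\le CK(\delta)$ and

$$
\|\nabla\bar\Lambda\|^2=\langle r,\nabla_xg\,v\rangle
=\xi\cdot\nabla_\beta\ell+\langle r,\nabla_xg\,v-\nabla_\beta g\,\xi\rangle
\le CK(\delta)|\nabla_\beta\ell|+C\delta.
$$

Since $p_\alpha(\bar\Lambda)=1$, the Poincaré inequality finishes the proof. ∎

### A.4 Derivative of the bias

**Lemma 4.** *Under A1, $|(\hat\rho_\alpha-\rho_\alpha)(\varphi)|\le C\sqrt\gamma$. Moreover $Db=\Gamma+E_1+E_2$, where $\Gamma$ and $E_1$ are symmetric and*

$$
\|E_1\|_{\rm op}+|E_2|\le C\Big(\sqrt{\chi^2(p_0\|p_\alpha)}+\sqrt\gamma\Big).
$$

*Proof.* Let $Z_s$ be the Langevin diffusion of $U_\alpha$. For any starting point, $D_s=\partial Z_s/\partial\alpha$ solves

$$
\dot D_s=-\nabla^2U(Z_s)D_s-\nabla_x\varphi(Z_s)^\top,\qquad D_0=0.
$$

The derivative $\hat D_j=\partial\hat X_j/\partial\alpha$ solves the Euler scheme for this equation. Both have Frobenius norm at most $C$ up to time $T$.

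Couple $Z$ and $\hat X$ through the same start and Brownian motion. The drift is Lipschitz, so the standard Euler estimate gives $\mathbb E|Z_s-\hat X_{\lfloor s/\gamma\rfloor}|\le C\sqrt\gamma$. This proves the first claim. Since $\nabla^2U$ and $\nabla_x\varphi$ are bounded and Lipschitz, Grönwall's lemma then gives $\mathbb E|D_\tau-\hat D_J|\le C\sqrt\gamma$.

Let $b^0=(\rho_\alpha-p_\alpha)(\varphi)$. Then

$$
D(b-b^0)=\mathbb E\big[\nabla_\alpha^2u(\hat X_J)-\nabla_\alpha^2u(Z_\tau)\big]
+\mathbb E\big[\nabla_x\varphi(\hat X_J)\hat D_J-\nabla_x\varphi(Z_\tau)D_\tau\big].
$$

The first term is symmetric, with operator norm at most $C\sqrt\gamma$. The second has Frobenius norm at most $C\sqrt\gamma$.

Invariance of $p_\alpha$ gives $b^0=(p_0-p_\alpha)(P_\tau\varphi)$ for every $\alpha$. Differentiating this identity yields

$$
Db^0=\Gamma+\int\mathbb E_x\big[\nabla_\alpha^2u(Z_\tau)+\nabla_x\varphi(Z_\tau)D_\tau\big]\,(p_0-p_\alpha)(dx).\tag{7}
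$$

The matrix $\Gamma$ is symmetric by reversibility. The first integrand is symmetric and bounded in operator norm, and the second is bounded in Frobenius norm. Finally, $\int|p_0-p_\alpha|\le\chi^2(p_0\|p_\alpha)^{1/2}$. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 1

Put $w=p_0/p_\alpha-1$ and $\eta=\delta+K(\delta)(|F|+\sqrt\gamma)$. Then $\|w\|^2=\chi^2(p_0\|p_\alpha)$ and $\|w\|+\|\nabla w\|\le C$. We may assume $w\neq0$, since otherwise the left side of the claim is read as zero.

By reversibility, $\rho_\alpha=(1+P_\tau w)p_\alpha$. Set

$$
f=(\rho_\alpha-\bar p_\theta)/p_\alpha=1+P_\tau w-\bar\Lambda.
$$

The semigroup increases neither the $L^2$ norm nor the Dirichlet energy. With Lemma 3, this gives $\|f\|_{H^1}\le C$. By A3(a) there is $\xi$ with $|\xi|\le CK(\delta)$ and $\|f-\xi\cdot\varphi\|\le C\delta$.

The $\alpha$-component of $F$ is $(\hat\rho_\alpha-\bar p_\theta)(\varphi)$. Lemma 4 therefore gives

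$$
\|f\|^2=\xi\cdot(\rho_\alpha-\bar p_\theta)(\varphi)+\langle f,f-\xi\cdot\varphi\rangle\le C\eta.
$$

The $\beta$-component of $F$ is $\nabla_\beta\ell$, so Lemma 3 gives $\|\bar\Lambda-1\|^2\le C\eta$. Hence

$$
\langle w,P_{2\tau}w\rangle=\|P_\tau w\|^2=\|f+\bar\Lambda-1\|^2\le C\eta.
$$

By Lemma 1, the left side is at least $\exp(-C/\|w\|^2)$. For the last assertion, take $F=0$, fix $\delta$, let $\varepsilon,\gamma\to0$, and then let $\delta\to0$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

Define

$$
\iota=\int|\bar p_\theta-p_\alpha|+\sqrt{\chi^2(p_0\|p_\alpha)}+\sqrt\gamma.
$$

By Lemma 3 and Theorem 1, we can make $\iota$ as small as we wish by choosing first $\delta$ and then $\varepsilon_0\le\delta$.

*The direction.* Let $f_\star=\partial_1U$. Integration by parts gives $p_\alpha(f_\star)=0$ and $p_\alpha(x_1f_\star)=1$, so $\|f_\star\|\ge1/C$. Also $\|f_\star\|_{H^1}\le C$. By Lemma 1 there is $c_1=c_1(R,T,d)>0$ with

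$$
\operatorname{Cov}_{p_\alpha}(P_\tau f_\star,f_\star)\ge c_1.\tag{8}
$$

For $\delta_1\in[\varepsilon,1]$, A3(a) gives $\xi_\alpha$ such that $f=\xi_\alpha\cdot\varphi$ satisfies $\|f-f_\star\|_{p_0}\le C\delta_1$ and $|\xi_\alpha|\le CK(\delta_1)$. With $\zeta$ from A2, put $\xi_0=(\xi_\alpha,\zeta)$. Then $|\xi_0|\le K_1:=CK(\delta_1)+R$.

*The likelihood is almost flat.* By A2, up to an additive constant,

$$
\ell(\theta+s\xi_0)=\mathbb E\log\int e^{-u_{\alpha+s\xi_\alpha}(x)-V(x+se_1,Y)}p_0(dx)-\log p_0\big(e^{-u_{\alpha+s\xi_\alpha}}\big).
$$

Differentiate twice at $s=0$. With $X|Y\sim p_\theta(\cdot|Y)$,

$$
\begin{aligned}
\xi_0^\top\nabla^2\ell\,\xi_0&=Q(f)+(p_\alpha-\bar p_\theta)\big(\xi_\alpha^\top\nabla_\alpha^2u\,\xi_\alpha\big),\\
Q(f)&=\mathbb E\operatorname{Var}(f+\partial_1V\,|\,Y)-\mathbb E\,\partial_1^2V-\operatorname{Var}_{p_\alpha}(f).
\end{aligned}\tag{9}
$$

Integration by parts gives

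$$
\operatorname{Var}\big(\partial_1(U+V)\,|\,Y\big)=\mathbb E\big[\partial_1^2(U+V)\,|\,Y\big],\qquad
\operatorname{Var}_{p_\alpha}(\partial_1U)=p_\alpha(\partial_1^2U).
$$

Thus $Q(f_\star)=(\bar p_\theta-p_\alpha)(\partial_1^2u)\ge-C\iota$. Since $\bar p_\theta,p_\alpha\le Cp_0$ and $\mathbb E|\partial_1V|^2\le C$, Cauchy–Schwarz gives $|Q(f)-Q(f_\star)|\le C\delta_1$.

*The bias expands.* By (8), $\xi_\alpha^\top\Gamma\xi_\alpha\ge c_1-C\delta_1$. Now $DF=\nabla^2\ell+\operatorname{diag}(Db,0)$, so (9) and Lemma 4 give

$$
\xi_0^\top DF\,\xi_0\ge c_1-C\delta_1-CK_1^2\iota,\qquad |DF-DF^\top|\le C\iota.
$$

Fix $\delta_1$ so that $C\delta_1\le c_1/4$. This fixes $K_1$. Then choose $\varepsilon_0\le\delta_1$ so that $CK_1^2\iota\le c_1/4$. The quadratic form is now at least $c_1/2$.

*The spectrum.* We have $|S\xi_0|\le C(1+|Y|)K_1$ pointwise. The Poincaré inequality for the posteriors shows that $A$ is injective and

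$$
\|A^{-1/2}S\xi_0\|_{\mathcal H}^2\le\mathbb E\big[e^{C(1+|Y|)}|S\xi_0|^2\big]\le CK_1^2.
$$

So the quotient in Lemma 2, with $\mathsf M=DF$, is at least $2\lambda:=c_1/(CK_1^2)$. Decrease $\varepsilon_0$ until $\frac12|DF-DF^\top|\le\lambda$.

Lemma 2 with $S=0$ proves (i). With the actual $S$, it gives $(z,\xi)$ satisfying (6) and $\operatorname{Re}z\ge\lambda$. Put $s=A(z+A)^{-1}S\xi$. Then $s-S\xi=-z(z+A)^{-1}S\xi$, so $e^{zt}(\xi,s)$ solves (3). This proves (ii).

*The corollary.* We argue as in Lee et al. (2019), using the centre-stable manifold theorem (Shub, 1987, Theorem III.7). It states the following. If a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then that point has a neighbourhood in which all orbits that never leave lie on a submanifold of positive codimension.

By (i), this applies to the time-one map of (2) at each equilibrium satisfying A1–A3. Cover these equilibria by countably many such neighbourhoods. The limit of a convergent trajectory is an equilibrium. If it satisfies A1–A3, the trajectory eventually stays in one of the neighbourhoods and so meets one of countably many null sets. Preimages of null sets under local diffeomorphisms are null. ∎

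### B.3 Proof of Theorem 3

Since $p_a(\nabla_aU_a)=0$, we have $b_i(a)=-\mathbb E\,U_0'(Z_J)$ with $Z_j=\hat X_{j,i}-a_i$. This chain depends on $a$ only through $Z_0=\hat X_{0,i}-a_i$. Therefore

$$
\frac{\partial b_i}{\partial a_i}=\mathbb E\Big[U_0''(Z_J)\prod_{j<J}\big(1-\gamma U_0''(Z_j)\big)\Big]\in[\lambda_J,L].
$$

By symmetry $b(0)=0$. So $b=\nabla\Theta$ for a $\lambda_J$-strongly convex function $\Theta$ with

$$
\tfrac12\lambda_J|a|^2\le\Theta(a)\le\tfrac12L|a|^2,\qquad |b(a)|^2\ge2\lambda_J\Theta(a).
$$

Let $m_t=\mathbb EX_t$. From (1) and (4),

$$
\dot a=b(a)+\mathbb E\nabla_xU,\qquad \dot c=\mathbb E\nabla_xV,\qquad \dot m=-\mathbb E\nabla_x(U+V).
$$

Adding these eliminates the data and the decoder:

$$
\dot a+\dot c+\dot m=b(a).\tag{10}
$$

Put $H_t=\Theta(a_t)-\mathcal G_t$. The normalising constant of $p_a$ does not depend on $a$, so $\mathcal G_t=\mathbb E[\log q_t+U+V]$ up to a constant. The drift is globally Lipschitz in $x$, and $\mathcal G_0<\infty$ gives finite initial entropy and second moment. The entropy dissipation identity for Fokker–Planck equations then gives, for almost every $t$,

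$$
\dot H=|\dot a|^2+|\dot c|^2+|\dot\beta|^2+\mathbb E\Big|\nabla_x\log\frac{q_t(X_t|Y)}{p_{\theta_t}(X_t|Y)}\Big|^2.
$$

In particular, $|\theta_t-\theta_s|^2\le(t-s)(\frac12L|a_t|^2-H_s)$. This bounds $\theta_t$ whenever $t-s\le1/(2L)$, so the local solution extends to all times.

The vector inside the last expectation has mean $-\dot m$. Jensen's inequality and (10) give

$$
\dot H\ge|\dot a|^2+|\dot c|^2+|\dot m|^2\ge\tfrac13|b(a)|^2\ge\tfrac23\lambda_J\Theta(a)\ge\tfrac23\lambda_JH.
$$

Hence $\frac12L|a_t|^2\ge H_t\ge H_se^{2\lambda_J(t-s)/3}$ for $t\ge s$. Taking $s=0$ gives the explicit bound.

If some $H_s$ is positive, the second alternative holds. Otherwise, integrating $\dot H\ge\lambda_J^2|a|^2/3$ gives $\frac13\lambda_J^2\int_0^\infty|a_t|^2dt\le-H_0\le\mathcal G_0$. ∎

### B.4 Proof of Theorem 4

Use the notation of Appendix B.1 at time $t$. Then $\partial_tu=P_\tau w-(\bar\Lambda-1)$. The derivative of $\ell$ in a direction $\dot u$ is $-\langle\bar\Lambda-1,\dot u\rangle$, and that of $\mathrm{KL}(p_0\|p_t)$ is $\langle w,\dot u\rangle$. Therefore

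$$
\begin{aligned}
\dot H&=\kappa|\nabla_\beta\ell|^2+\big\langle w-(\bar\Lambda-1),\,P_\tau w-(\bar\Lambda-1)\big\rangle\\
&\ge\kappa|\nabla_\beta\ell|^2+\langle w,P_\tau w\rangle-2\|w\|\,\|\bar\Lambda-1\|.
\end{aligned}
$$

Lemma 3 uses no $\alpha$-derivatives. Together with Young's inequality it gives

$$
2\|w\|\,\|\bar\Lambda-1\|\le C\sqrt\delta+\kappa|\nabla_\beta\ell|^2+C\big(K(\delta)^2/\kappa\big)^{1/3}.
$$

Whenever $H_t\ge\Delta$, we have $\|w\|^2\ge\mathrm{KL}(p_0\|p_t)\ge H_t\ge\Delta$. Lemma 1 then gives $\langle w,P_\tau w\rangle\ge e^{-C/\Delta}$.

Choose $\delta=\varepsilon_1$ small and then $\kappa_1$ large, so that the two error terms sum to at most $\frac12e^{-C/\Delta}$. Then $\dot H\ge\frac12e^{-C/\Delta}$ whenever $H\ge\Delta$. It follows that $H_t\ge\Delta+\frac t2e^{-C/\Delta}$ for as long as the assumptions hold. Under A1, however, $H_t\le\mathrm{KL}(p_0\|p_t)\le2R$. The assumptions therefore fail by time $4Re^{C/\Delta}$. ∎
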